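\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\begin{document}

\title{Nearly Tight Dimension-free Speed Limits for Distributed Optimization with Unknown Tracking Dynamics and Network Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We ask how fast a network of agents can minimize a sum of smooth strongly convex costs when gradients are measured only at the agents' outputs. Each agent is known only through an $L_2$ gain $\e$ from reference velocity to tracking error, with a forgetting time $\Theta\in[\e,\infty]$. Information crosses the network in time $\sigma$. For condition number $\kappa$, the best worst-case time constant is
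\[
\sqrt\kappa\,\Big(\sigma+\e\min\{\Theta/\e,\ \kappa^{2/3}\}^{1/4}\Big)
\]
up to universal constants and a logarithmic factor, which is absent when $\Theta=\infty$. The upper bound holds in every dimension and is attained by explicit signal generators that know these parameters and the curvature bounds. The lower bound holds for all deterministic causal generators, provided that there are at least two agents, $\kappa\ge200$ and the output dimension is large enough.

\section{Introduction}

When a distributed optimization task is carried out by robots or other physical plants, the decision variables are outputs of dynamical systems. The embedded design of \cite{tdh} handles this in two layers. A signal generator runs an optimization algorithm, and a local tracker makes each output follow the generated reference. Tang \cite{tang} extended the design to high-order agents with unknown dynamics and \emph{real-time gradients}, that is, gradients measured at the actual outputs. The two layers then form a feedback loop, whose stability is proved when the trackers are fast enough. Related small-gain and time-scale conditions appear in \cite{liu,haus}.

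These results do not say how fast the optimization can run once the trackers are given. Without dynamics the answer is classical. A problem of condition number $\kappa$ takes of order $\sqrt\kappa$ gradient evaluations \cite{ny,nes} and of order $\sqrt\kappa$ crossings of the network \cite{as,scaman}. With dynamics, momentum can destabilize the loop \cite{haus}, and accelerated methods are known to accumulate gradient errors \cite{dgn}. Restarted momentum controllers for switched linear plants are given in \cite{bpd}, and synthesis for known linear dynamics is treated in \cite{se}. The exponent $2/3$ occurs in \cite{dream} as a limitation of Nesterov's particular method under a one-step delay. We know of no published bound that covers all generators under unknown tracking dynamics.

We describe a tracker by two numbers. Its \emph{lag} $\e$ is the gain from reference velocity to tracking error, which is the property that closes the loop in the proof of \cite{tang}. Its \emph{memory} $\Theta$ is the time over which past motion can still cause errors. The adaptive tracker of \cite{tang} is covered by $\Theta=\infty$. With $\sigma$ denoting the network latency, the relevant time scale turns out to be
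\begin{equation}\label{eq:T}
\T=\sqrt\kappa\,\Big(\sigma+\e\min\{\Theta/\e,\ \kappa^{2/3}\}^{1/4}\Big).
\end{equation}

The contribution has three parts. First, a linear generator attains the time constant $\sigma\kappa^{1/2}+\e\kappa^{2/3}$ for every memory (Theorem~\ref{thm:lti}). Latency and unknown dynamics therefore cost their sum, with no cross term. Second, a restarted generator attains $\T$ up to a logarithm (Theorem~\ref{thm:mem}). When $\Theta\le\e\kappa^{2/3}$, the trackers thus cost about $\e^{3/4}\Theta^{1/4}$ for each of the $\sqrt\kappa$ iterations, which can be far less than the time $\Theta$ they need to settle. Third, for $\kappa\ge200$, at least two agents and high output dimension, no deterministic generator can guarantee even to halve the optimality gap before a constant fraction of $\T$ (Theorem~\ref{thm:low}). This lower bound concerns designs that must work for all trackers with the given lag and memory. It does not apply to scalar outputs, the case treated in \cite{tang}, although the upper bounds do.

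We use several known tools: the look-ahead momentum equation of \cite{mj}, Zames--Falb multipliers \cite{zf,lrp}, passivity as a remedy for delays \cite{hat}, and accelerated proximal iterations \cite{guler,cat}. The lower bound builds on the smoothed maxima of \cite{ny,gn} and the split chains of \cite{as,scaman}. The main new ingredients are a locally damped predictor of the average gradient, the tuning of the look-ahead, and a hard instance that forces the agents to excite their own tracking errors repeatedly.

Section~\ref{sec:form} states the problem, Section~\ref{sec:main} proves the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\textsl{Notations:} On $\R^d$ we use the Euclidean inner product and norm $|\cdot|$. For a stacked vector $x=\mathrm{col}(x_1,\dots,x_N)$ we put $\bar x=\frac1N\sum_ix_i$, $\ip{x}{x'}=\frac1N\sum_i\ip{x_i}{x_i'}$ and $|x|^2=\ip xx$. The $L_2$ norm over the time interval under discussion is $\|\cdot\|$. Transfer functions in the variable $s$ act with zero initial conditions. The letter $C$ denotes positive universal constants. If $\phi\ge0$ has an $L$-Lipschitz gradient, then
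\begin{equation}\label{eq:basic}
|\nabla\phi|^2\le2L\phi,\qquad \sqrt\phi\text{ is }\sqrt{L/2}\text{-Lipschitz},\qquad \phi(x+u)\le2\phi(x)+L|u|^2 .
\end{equation}

\section{Problem formulation}\label{sec:form}

There are $N$ agents. Agent $i$ has an output $y_i\in\R^d$ and a local cost $f_i$. It measures $y_i(t)$ and $g_i(t)=\nabla f_i(y_i(t))$.

\begin{ass}\label{a:cost}
Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{ass}

Let $\kappa=L/\mu$, let $y^*$ minimize $f=\frac1N\sum_if_i$, and put $f^*=f(y^*)$ and $\Phi=f-f^*$. For a stacked vector, $\Phi(x)$ means $\frac1N\sum_i\Phi(x_i)$.

An agent together with its local controller is called a tracker. It is a causal system that turns a reference $r_i$ into a continuous output $y_i$. References start at a common point $a$ and are locally absolutely continuous with locally square integrable derivatives. Write $e_i=y_i-r_i$.

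\begin{ass}\label{a:track}
Constants $\e>0$ and $\Theta\in[\e,\infty]$ are given. For each $i$ there is $S_i^0\ge0$ such that, for all references and all $t$,
\[
\int_0^t\mathrm e^{t'/\Theta}|e_i|^2\,dt'\le S_i^0+\e^2\int_0^t\mathrm e^{t'/\Theta}|\dot r_i|^2\,dt' .
\]
\end{ass}

The number $S_i^0$ accounts for the initial state, including any mismatch between $y_i(0)$ and $a$. Let $S^0$ be the average of these numbers. Assumption~\ref{a:track} implies that the solution of
\begin{equation}\label{eq:S}
\dot S=-S/\Theta-|e|^2+\e^2|\dot r|^2,\qquad S(0)=S^0,
\end{equation}
is nonnegative. Hence on any interval $[t_0,t]$,
\begin{equation}\label{eq:gain}
S(t)+\|e\|^2\le S(t_0)+\e^2\|\dot r\|^2 .
\end{equation}

\begin{rem}\label{r:tang}
Consider the agents of \cite{tang}, $y_i^{(n_i)}=p_i(x_i,t)^{\mathrm T}\theta_i+u_i$, now with vector outputs. The regressor $p_i$ is continuous, locally Lipschitz in the state $x_i$, and bounded uniformly in $t$ for bounded $x_i$. Apply the adaptive tracker of \cite{tang} with any time-scale parameter $\e_0>0$. In the coordinates $\hat x_i=\mathrm{col}(e_i,\e_0\dot y_i,\dots,\e_0^{n_i-1}y_i^{(n_i-1)})$ and $\tilde\theta_i=\theta_i-\hat\theta_i$, the closed loop is
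\[
\dot{\hat x}_i=\e_0^{-1}A_i\hat x_i-B_{1i}\dot r_i+\e_0^{n_i-1}B_{2i}p_i^{\mathrm T}\tilde\theta_i,\qquad
\dot{\tilde\theta}_i=-p_iB_{2i}^{\mathrm T}P_i\hat x_i ,
\]
where $P_i>0$ solves $A_i^{\mathrm T}P_i+P_iA_i=-2I$, and $B_{1i},B_{2i}$ select the first and last blocks. The function $V_i=\e_0\hat x_i^{\mathrm T}P_i\hat x_i+\e_0^{n_i}|\tilde\theta_i|^2$ satisfies
\begin{equation}\label{eq:Vi}
\dot V_i=-2|\hat x_i|^2-2\e_0\hat x_i^{\mathrm T}P_iB_{1i}\dot r_i\le-|\hat x_i|^2+\e_0^2|P_iB_{1i}|^2|\dot r_i|^2 .
\end{equation}
So Assumption~\ref{a:track} holds with $\e=\e_0\max_i|P_iB_{1i}|$ and $\Theta=\infty$.

Suppose in addition that $p_i$ depends only on $t$, has a bounded derivative and is persistently exciting. Then the system with $\dot r_i=0$ is uniformly exponentially stable \cite{mn}. Adding a small multiple of its quadratic Lyapunov function to $V_i$ gives Assumption~\ref{a:track} with lag $2\e$ and a finite memory.
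\end{rem}

\begin{ass}\label{a:net}
A latency $\sigma\ge0$ is given. At time $t$, agent $i$ has its own measurements on $[0,t]$ and those of the other agents on $[0,t-\sigma]$.
\end{ass}

Our designs use only delayed network averages. On any strongly connected digraph, these can be obtained by passing partial sums to a root and broadcasting the result. Then $\sigma$ is the duration of this round trip. Instantaneous links, as in \cite{tang}, give $\sigma=0$.

A \emph{generator} is any deterministic rule that computes each $r_i(t)$ from the information in Assumption~\ref{a:net}. It may depend on $\mu,L,\e,\Theta,\sigma,N,d$ and $a$. It may be nonlinear, time-varying and infinite-dimensional.

\begin{prob}
Determine the infimum $T^*$ of the numbers $T$ for which some generator guarantees
\[
J:=\int_0^\infty\Phi(y(t))\,dt\le T\,\Phi(a)
\]
for all costs and trackers satisfying Assumptions~\ref{a:cost} and \ref{a:track} with $S^0=0$.
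\end{prob}

We call $T^*$ a time constant because a gap $\Phi(a)\mathrm e^{-t/T}$ has $J=T\Phi(a)$. As usual in input-output theory, the upper bounds are a priori estimates, valid for as long as the closed-loop solution exists. Global existence for the agents of \cite{tang} is proved in Corollary~\ref{c:tang}.

\section{Main Results}\label{sec:main}

We construct a linear generator, analyze it, restart it to exploit finite memory, and then prove the lower bound.

\subsection{Generator Design}

Choose
\[
\ell=100(\e+\sigma\kappa^{-1/6}),\quad \tau=\ell\kappa^{1/3},\quad b=\frac1{\ell\kappa^{2/3}},\quad c=\frac{b^2}\mu,\quad h=c\tau,\quad \omega=\frac L\tau .
\]
Then $1/b=100(\sigma\kappa^{1/2}+\e\kappa^{2/3})$, and
\begin{equation}\label{eq:par}
h=\frac1{L\ell},\qquad \frac bc=\frac\mu b=\omega\ell^2,\qquad b\tau\le1,\qquad \sigma\le\frac\tau{100},\qquad c\sigma^2\le\frac{10^{-4}}L .
\end{equation}
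Define
\[
G=\frac{c(1+\tau s)}{s(s+b)},\qquad Q=1-\Big(1-\frac{\mathrm e^{-\sigma s}}{1+\sigma s}\Big)^3,\qquad B=\frac{16h\sigma^2s}{(1+\sigma s)^2}.
\]

The generator first holds all references at $a$ for a time $\tau+\sigma$. Let $g_i^0$ be the average of $g_i$ over the first $\tau$ units of time. Every agent knows $\bar g^0$ at the end of the hold. From then on, with the clock reset to zero and $\check g_i=g_i-g_i^0$,
\begin{equation}\label{eq:gen}
r_i=a-G\Big[\bar g^0+(1-Q)\check g_i+Q\,(\bar g-\bar g^0)\Big]-B\check g_i .
\end{equation}
Every term of $Q$ contains the factor $\mathrm e^{-\sigma s}$, so \eqref{eq:gen} respects Assumption~\ref{a:net}.

The filter $G$ is a momentum method with look-ahead $\tau$. The bracket is agent $i$'s prediction of the current average gradient, in which its own gradient stands in for data that have not yet arrived. The filter $B$ damps the disagreement caused by this prediction, as the next lemma shows.

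\begin{lem}\label{l:W}
Let $W$ be either $B$ or $B+G(1-Q)$. Then $W/s$, $W$ and $sW$ are bounded and analytic in the right half-plane, and for real $\nu\ne0$,
\[
\operatorname{Re}W(\mathrm i\nu)\ge-8c\sigma^2,\qquad |W(\mathrm i\nu)|\le32h\min\{\sigma^2|\nu|,\ \sigma,\ 1/|\nu|\}.
\]
\end{lem}

\begin{proof}
If $\sigma=0$, then $W=0$. Let $\sigma>0$. The first claim holds because $1-Q$ is bounded in the right half-plane and has a triple zero at the origin.

Put $x=\sigma|\nu|$ and $H=\mathrm e^{-\mathrm i\sigma\nu}/(1+\mathrm i\sigma\nu)$. Then $|1-H|\le2\min\{x,1\}$ and $|H|\le1/x$. Since $Q=H[1+(1-H)+(1-H)^2]$, we obtain $|1-Q|\le8\min\{x,1\}^3$ and $|Q|\le7/x$. Write $G=h/s+G_1$ with $G_1=c(1-b\tau)/(s(s+b))$. Then
\[
\Big|\operatorname{Re}\frac{h(1-Q)}{\mathrm i\nu}\Big|=\frac{h\sigma|\operatorname{Im}Q|}{x}\le h\sigma\min\Big\{8x^2,\frac7{x^2}\Big\}\le\frac{32h\sigma x^2}{(1+x^2)^2}=\operatorname{Re}B .
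\]
The moduli of $B$, $h(1-Q)/s$ and $G_1(1-Q)$ are at most $\min\{x,1/x\}$ times $16h\sigma$, $8h\sigma$ and $8c\sigma^2$, respectively. Both estimates follow, since $c\sigma\le h$.
\end{proof}

\subsection{Performance Analysis}

The following estimate bounds both the loss and the motion of the references. It will also be applied at later starting times.

\begin{lem}\label{l:core}
Suppose Assumptions~\ref{a:cost}--\ref{a:net} hold. Start the above generator at a time when all references equal $a$, and let $E=\Phi(a)+\omega S$ at that time. Then, over a run of any length,
\[
\omega\e^2\|\dot r\|^2\le4E,\qquad \int\Phi(r)\,dt\le CE/b .
\]
\end{lem}

\begin{proof}
The hold lasts at most $2/b$. During it, $\dot r=0$, $\Phi(r)=\Phi(a)$, and $S$ does not increase. It therefore suffices to work on an interval $[0,t]$ after the clock is reset.

{\it Step 1: decomposition.} Put
\[
D_i(x)=f_i(x)-f_i(y^*)-\ip{\nabla f_i(y^*)}{x-y^*}\ge0,\qquad \tilde g_i=\nabla D_i(y_i).
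\]
The $D_i$ average to $\Phi$, and the $\tilde g_i$ average to $\bar g$. Define
\begin{gather*}
\dot\zeta=v,\quad \dot v=-bv-c\bar g,\quad \zeta(0)=a,\quad v(0)=0,\quad p=\zeta+\tau v,\\
\tau\dot\gamma_i=\eta_i:=\tilde g_i-\gamma_i,\qquad \gamma_i(0)=g_i^0-\nabla f_i(y^*).
\end{gather*}
Then $p=a-G\bar g$ and $\check g=(1+\frac1{\tau s})\eta$. Let $W$ act on stacked signals as $B$ on the consensus subspace and as $B+G(1-Q)$ on its orthogonal complement. By \eqref{eq:gen}, the offsets $o_i=r_i-p$ satisfy $o=-(1+\frac1{\tau s})W\eta$. Lemma~\ref{l:W} and \eqref{eq:par} give
\begin{equation}\label{eq:o}
\|o\|\le33h\sigma\|\eta\|,\qquad \|\dot o\|\le33h\|\eta\| .
\end{equation}

Write $\gamma_i(0)=\nabla D_i(a)+\chi_i$. Applying \eqref{eq:gain} to the hold gives $|\chi|^2\le L\omega S$, with $S$ taken at the start of the hold. By \eqref{eq:basic},
\begin{equation}\label{eq:g0}
|\gamma(0)|^2\le4L\Phi(a)+2|\chi|^2\le4LE .
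\end{equation}

{\it Step 2: a passivity estimate.} Let $\lambda=1/(2L)$ and $u=(W/s)\eta$. We claim that
\begin{equation}\label{eq:pass}
\int_0^t\ip{\tilde g}{(\lambda+W)\eta}\,dt'\ge\frac{\|\eta\|^2}{4L}-\tau E .
\end{equation}
This is a statement about causal linear filters driven by $\tilde g$. We may therefore set $\tilde g=0$ after time $t$ and integrate over $[0,\infty)$. The left side is unchanged, and $\|\eta\|$ can only grow. Now $\gamma$, $u$ and their derivatives are square integrable, and $u(0)=0$. Substituting $\tilde g=\eta+\gamma$ and integrating by parts turns the left side into
\[
\int_0^\infty\Big\langle\eta,\Big(\lambda+W-\frac W{\tau s}\Big)\eta\Big\rangle dt'-\frac{\lambda\tau}2|\gamma(0)|^2 .
\]
By Lemma~\ref{l:W}, the symbol in this integral has real part at least $\lambda-40c\sigma^2\ge1/(4L)$. Parseval's identity and \eqref{eq:g0} prove \eqref{eq:pass}.

{\it Step 3: the energy estimate.} Let $\hat D_i=(D_i^*-\frac\lambda2|\cdot|^2)^*$, where the star denotes convex conjugation. Since $D_i^*$ is $1/L$-strongly convex, $\hat D_i$ is convex with a $2L$-Lipschitz gradient. Moreover $\hat D_i\ge D_i\ge0$, and for every $x$,
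\[
\nabla\hat D_i(x-\lambda\nabla D_i(x))=\nabla D_i(x),\qquad \hat D_i(x-\lambda\nabla D_i(x))\le D_i(x).
\]

Put $\xi_i=\zeta-u_i/\tau-\lambda\gamma_i$. Then $\xi_i+\tau\dot\xi_i=r_i-\lambda\tilde g_i$, so $\tilde g_i=\nabla\hat D_i(\xi_i+\tau\dot\xi_i+e_i)$. With $\Delta_i=\tilde g_i-\nabla\hat D_i(\xi_i)$, cocoercivity of $\nabla\hat D_i$ yields
\[
-\ip{\Delta_i}{\tau\dot\xi_i}\le-\frac{|\Delta_i|^2}{2L}+\ip{\Delta_i}{e_i}\le\frac L2|e_i|^2 .
\]
Averaging over the agents, we obtain
\[
\tau\frac d{dt}\frac1N\sum_i\hat D_i(\xi_i)\le\tau\ip{\bar g}v-\ip{\tilde g}{(\lambda+W)\eta}+\frac L2|e|^2 .
\]
Since $\xi_i(0)=a-\lambda\nabla D_i(a)-\lambda\chi_i$, inequality \eqref{eq:basic} bounds the initial average of the $\hat D_i(\xi_i)$ by $2\Phi(a)+2L\lambda^2|\chi|^2\le2E$. Integrating and using \eqref{eq:pass} gives
\begin{equation}\label{eq:star}
-\int_0^t\ip{\bar g}v\,dt'+\frac{\|\eta\|^2}{4L\tau}\le3E+\frac\omega2\|e\|^2 .
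\end{equation}
The first term equals $|v(t)|^2/(2c)+(b/c)\|v\|^2$. Hence, by \eqref{eq:par},
\begin{equation}\label{eq:v}
\omega\ell^2\big(\|v\|^2+\tfrac14h^2\|\eta\|^2\big)\le3E+\tfrac12\omega\|e\|^2 .
\end{equation}

{\it Step 4: closing the loop.} The signal $w=v+h\bar\gamma$ satisfies $\tau\dot w=-w+(1-b\tau)v$, and $\dot p=(2-b\tau)v-w-h\bar\eta$. Together with \eqref{eq:o}, this gives
\[
\|\dot r\|\le3\|v\|+34h\|\eta\|+h\sqrt{\tau/2}\,|\gamma(0)| .
\]
By \eqref{eq:par} and \eqref{eq:g0}, the square of the last term is at most $2E/(\omega\ell^2)$. Since $3^2+68^2+1<5000$ and $\e\le\ell/100$, the Cauchy--Schwarz inequality and \eqref{eq:v} give
\[
\omega\e^2\|\dot r\|^2\le\tfrac52E+\tfrac14\omega\|e\|^2 .
\]
On the other hand, $\omega\|e\|^2\le E+\omega\e^2\|\dot r\|^2$ by \eqref{eq:gain}. Therefore $\omega\e^2\|\dot r\|^2\le4E$ and $\omega\|e\|^2\le5E$. In particular, both terms on the left of \eqref{eq:star} lie in $[0,6E]$.

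{\it Step 5: the loss.} Smoothness and convexity of $f_i$ at $y_i$ give
\[
\Phi(p)\le\ip{\bar g}{p-y^*}+\frac L2|e+o|^2 .
\]
Let $z=\zeta+v/b$. Then $\bar g=-(\mu/b)\dot z$ and $p=z-(1/b-\tau)v$, so
\[
\int_0^t\ip{\bar g}{p-y^*}\,dt'\le\frac\mu{2b}|a-y^*|^2+\frac{6E}b\le\frac{7E}b .
\]
Also $L\|e\|^2\le5\tau E\le5E/b$. By \eqref{eq:o} and \eqref{eq:star},
\[
L\|o\|^2\le C\tau(\sigma/\ell)^2E\le C\tau\kappa^{1/3}E=CE/b .
\]
Since $\Phi(r)\le2\Phi(p)+L|o|^2$, the second assertion follows.
\end{proof}

\begin{thm}\label{thm:lti}
Suppose Assumptions~\ref{a:cost}--\ref{a:net} hold. For all $N$, $d$ and $\Theta$, the generator \eqref{eq:gen} guarantees
\[
J\le C\big(\sigma\kappa^{1/2}+\e\kappa^{2/3}\big)\big(\Phi(a)+LS^0/\e\big).
\]
\end{thm}

\begin{proof}
Lemma~\ref{l:core} and \eqref{eq:gain} give $L\|e\|^2\le5\tau E$ over the whole run. Now use $\Phi(y)\le2\Phi(r)+L|e|^2$ and $\omega\le L/\e$.
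\end{proof}

\begin{cor}\label{c:tang}
Suppose Assumptions~\ref{a:cost} and \ref{a:net} hold, and apply \eqref{eq:gen} to the agents of Remark~\ref{r:tang}. For any $\e_0>0$ and any initial states, the solution exists for all time, the states $x_i$, estimates $\hat\theta_i$ and references $r_i$ are bounded, and $y_i(t)\to y^*$. No excitation is required.
\end{cor}

\begin{proof}
On the maximal interval of existence, Lemma~\ref{l:core} shows that $r_i-y^*$ and $\dot r_i$ are square integrable. So $r_i$ is bounded, and \eqref{eq:Vi} bounds $\hat x_i$ and $\hat\theta_i$. The generator is linear and has a bounded input, so there is no finite escape time. Finally, $\dot y_i$ is bounded and $y_i-y^*\in L_2$, and Barbalat's lemma applies.
\end{proof}

\subsection{Trackers with Finite Memory}

A tracker with finite memory forgets past motion while it rests. To exploit this, we split the problem into regularized problems that can each be solved in about one memory time.

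\begin{thm}\label{thm:mem}
Suppose Assumptions~\ref{a:cost}--\ref{a:net} hold. For all $N$ and $d$ there is a generator that guarantees
\[
J\le C\,\T\log(2+\T/\Theta)\,\big(\Phi(a)+LS^0/\e\big).
\]
\end{thm}

\begin{proof}
Put $T(k)=\sigma k^{1/2}+\e k^{2/3}$. If $T(\kappa)\le\Theta$, then $\T=T(\kappa)$ and Theorem~\ref{thm:lti} applies. Otherwise choose $\kappa_0\in[1,\kappa]$ such that $T_0:=T(\kappa_0)=\max\{\Theta,T(1)\}$. Then $\e\kappa_0^{2/3}\le\Theta$, and therefore
\begin{equation}\label{eq:T0}
T_0\ge\max\{\Theta,\sigma\},\qquad T_0\sqrt{\kappa/\kappa_0}=\sqrt\kappa\,(\sigma+\e\kappa_0^{1/6})\le\T .
\end{equation}

Let $\varrho=L/\kappa_0$. For a common center $x$, consider the costs $f_i+\frac\varrho2|\cdot-x|^2$. Their real-time gradients $g_i+\varrho(y_i-x)$ are available. They satisfy Assumption~\ref{a:cost} with constants $\varrho$ and $2L$. In this proof $b,\tau,\omega$ are computed from these constants, so that $\tau\le1/b\le200T_0$ and $\omega\le L/\e$. Let $F(x)$ and $\pi(x)$ be the minimum and the minimizer of the average regularized cost. Its optimality gap is
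\[
\Psi_x(y)=f(y)+\tfrac\varrho2|y-x|^2-F(x).
\]

{\it Step 1: one epoch.} Suppose all references equal $a'$, and let $E=\Psi_x(a')+\omega S$. An epoch has four phases, with $n\ge1$ to be fixed.
\begin{enumerate}
\item Perform the hold and run \eqref{eq:gen} on the regularized costs for a time $nT_0$. Let $a''$ be the average of the references over the agents and over this time.
\item Play each reference backwards to $a'$. This takes a time $nT_0\ge\sigma$, after which all agents know $a''$.
\item Move from $a'$ to $a''$ at constant velocity in time $nT_0$.
\item Rest at $a''$ for a time $nT_0$.
\end{enumerate}
Lemma~\ref{l:core} and convexity give $\Psi_x(a'')\le CE/n$. With the norm taken over phase 1, the Cauchy--Schwarz inequality gives $|a''-a'|^2\le nT_0\|\dot r\|^2$. Each of the first three phases thus contributes at most $4E$ to $\omega\e^2\|\dot r\|^2$. By \eqref{eq:S} and \eqref{eq:T0}, the epoch ends with $\omega S\le13\mathrm e^{-n}E$. We fix a universal $n$ for which an epoch at least halves $E$.

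An epoch then lasts at most $CT_0$. Its loss satisfies $\int\Psi_x(r)\,dt\le CT_0E$, by Lemma~\ref{l:core} in the first two phases and by convexity in the last two. Since $\omega\|e\|^2\le13E$ over the epoch, \eqref{eq:basic} also gives $\int\Psi_x(y)\,dt\le CT_0E$.

{\it Step 2: the outer iteration.} Put $\alpha=(1+\kappa/\kappa_0)^{-1/2}$. The Moreau envelope $F$ is $\alpha^2\varrho$-strongly convex and attains its minimum $f^*$ at $y^*$. Its gradient $\varrho(x-\pi(x))$ is $\varrho$-Lipschitz.

Let $m=\lceil\log_2(400/\alpha^2)\rceil$ and $a_0=z_0=a$. In step $k$, set $x_k=(a_k+\alpha z_k)/(1+\alpha)$ and perform $m$ epochs with center $x_k$, starting from $a_k$. Call the final point $a_{k+1}$, and set
\[
z_{k+1}=(1-\alpha)z_k+\alpha x_k+(a_{k+1}-x_k)/\alpha .
\]
Let $E_k$ be the value of $E$ at the start of step $k$, and define
\[
\Lambda_k=F(a_k)-f^*+\tfrac12\alpha^2\varrho|z_k-y^*|^2 .
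\]

If $a_{k+1}$ were exactly $\pi(x_k)$, this would be Nesterov's method for $F$, and we would have $\Lambda_{k+1}\le(1-\alpha)\Lambda_k$ \cite[Section 2.2]{nes}. To check this, add the descent inequality at $x_k$, convexity between $x_k$ and $a_k$ with weight $1-\alpha$, and strong convexity between $x_k$ and $y^*$ with weight $\alpha$. The gradient terms cancel those in the expansion of $\frac12\alpha^2\varrho|z_{k+1}-y^*|^2$.

In fact, $\varrho|a_{k+1}-\pi(x_k)|^2\le2^{1-m}E_k$. By \eqref{eq:basic}, this error changes $\sqrt{\Lambda_{k+1}}$ by at most $(2^{1-m}E_k)^{1/2}$. Young's inequality gives
\begin{equation}\label{eq:Lam}
\Lambda_{k+1}\le(1-\tfrac\alpha2)\Lambda_k+\tfrac{6\alpha}{400}E_k .
\end{equation}

{\it Step 3: summation.} Strong convexity and $|x_k-a_k|\le\alpha|z_k-a_k|$ give $\frac\varrho2|x_k-a_k|^2\le2\Lambda_k$. Then \eqref{eq:basic} gives $F(x_k)-f^*\le6\Lambda_k$. Consequently,
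\[
\Phi\le\Psi_{x_k}+6\Lambda_k,\qquad \Psi_{x_{k+1}}(a_{k+1})\le\Phi(a_{k+1})+2\Lambda_{k+1},
\]
and so
\begin{equation}\label{eq:Ek}
E_{k+1}\le2^{-m}E_k+6\Lambda_k+2\Lambda_{k+1}\le8\Lambda_k+\tfrac{13}{400}E_k .
\end{equation}
By \eqref{eq:Lam} and \eqref{eq:Ek}, the quantity $\Lambda_k+\alpha E_k/32$ contracts by the factor $1-\alpha/4$ in each step. Using \eqref{eq:Ek} again,
\[
\Lambda_k+E_k\le C(1-\alpha/4)^k(\Lambda_0+E_0),\qquad \Lambda_0+E_0\le3\Phi(a)+\omega S^0 .
\]
Step $k$ contributes at most $CT_0E_k+CmT_0\Lambda_k$ to $J$. Hence $J\le C(mT_0/\alpha)(\Lambda_0+E_0)$. Finally, \eqref{eq:T0} gives $T_0/\alpha\le\sqrt2\,\T$ and $m\le C\log(2+\T/\Theta)$.
\end{proof}

\subsection{Lower Bound}

\begin{thm}\label{thm:low}
Let $N\ge2$, $\kappa\ge200$ and $d\ge5N\T/\e$. For every generator there are costs and trackers satisfying Assumptions~\ref{a:cost} and \ref{a:track}, with $S^0=0$ and $C^\infty$ outputs, such that
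\[
\Phi(y_i(t))\ge\tfrac12\Phi(a)>0\qquad\text{for all $i$ and all }t<\T/C .
\]
Consequently, under these conditions,
\[
\T/C\le T^*\le C\,\T\log(2+\T/\Theta).
\]
\end{thm}

\begin{proof}
Translate so that $a=0$. It suffices to build one instance for each of the two terms of \eqref{eq:T} and to use the larger. Steps 1--3 treat the tracking term, and Step 4 treats the latency.

{\it Step 1: the trackers.} Put
\[
\kappa'=\frac{\kappa-1}{32},\qquad m=\big\lfloor\min\{\Theta/\e,\ \kappa'^{\,2/3}\}\big\rfloor\ge1,\qquad K=\big\lfloor\kappa'^{\,1/2}m^{-3/4}\big\rfloor\ge1 .
\]
Then $32K^2m^{3/2}\le\kappa-1$, and
\begin{equation}\label{eq:Km}
C^{-1}\sqrt\kappa\,\min\{\Theta/\e,\kappa^{2/3}\}^{1/4}\le Km\le\T/\e .
\end{equation}
Let $\delta=\e/5$ and $\rho=1/(2m)$. Let $u_0,\dots,u_{K-1},w_0,\dots,w_{Km-1}$ be orthonormal vectors, to be chosen in Step 3.

All agents use the following rule, so we drop the index $i$. Take samples $q_j=r(j\delta)$. An index $0\le j<Km$ belongs to stage $k(j)=\lfloor j/m\rfloor$. Call it \emph{triggered} if $|q_{j'}-q_{k(j)m}|>1$ for some $j'\le j$ in the same stage. Put $o_j=\rho w_j$ if $j$ is triggered, and $o_j=0$ for all other $j$. Set $q_{-1}=o_{-1}=0$. During $[j\delta,(j+1)\delta]$ the output follows the two segments
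\begin{equation}\label{eq:path}
q_{j-1}+o_{j-1}\ \longrightarrow\ q_{j-1}+o_{j-1}+o_j\ \longrightarrow\ q_j+o_j ,
\end{equation}
with a fixed time profile that is flat at the corners. The output is smooth, and on this interval it depends only on $r$ up to time $j\delta$. The loop is therefore well posed with any generator.

The path \eqref{eq:path} lies within $|o_{j-1}|+|o_j|\le1/m$ of the segment $[q_{j-1},q_j]$. If either offset is nonzero, the reference has traveled more than $1$ during the last $2m\delta$ units of time. With $\dot r=0$ for negative times, this gives
\begin{equation}\label{eq:ker}
|e(t)|\le\int_{t-2\delta}^t|\dot r|\,dt'+\frac1m\int_{t-2m\delta}^t|\dot r|\,dt' .
\end{equation}
The kernel in \eqref{eq:ker} has mass $4\delta$ and is supported in $[0,2m\delta]$. By Young's convolution inequality, its gain in the weighted norm of Assumption~\ref{a:track} is at most $4\delta\mathrm e^{m\delta/\Theta}\le\frac45\mathrm e^{1/5}\e<\e$. So that assumption holds with $S^0=0$.

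{\it Step 2: the costs.} Put $\beta=16\mu K^2$. Let $\phi$ be the maximum of the affine functions
\[
\beta\big(\ip{u_k}x-2k\big)\quad(0\le k<K),\qquad \beta\big(\sqrt m\ip{w_j}x-2k(j)-2\big)\quad(0\le j<Km).
\]
Give every agent the cost
\[
f(x)=\frac\mu2|x|^2+\min_z\Big\{\phi(z)+\frac{L-\mu}2|z-x|^2\Big\},
\]
which satisfies Assumption~\ref{a:cost}. Its gradient is $\mu x+(L-\mu)(x-z)$, where $z$ is the minimizing point. We have $f(0)\le\phi(0)=0$. At the point $x=-8K(\sum_ku_k+m^{-1/2}\sum_jw_j)$ we have $\phi(x)\le-8\beta K$ and $\frac\mu2|x|^2=4\beta K$. Hence $f^*\le-4\beta K$.

{\it Step 3: hiding the directions.} At time $j\delta$, choose $u_k$ if $j=km$, and then choose $w_j$. Take each new vector orthogonal to all previously chosen vectors and to the samples of all agents up to time $j\delta$. This is possible because $d\ge(N+2)Km$. Let $\phi_j$ be the maximum of the affine functions defined so far. On the next sampling interval, supply the gradients computed with $\phi_j$ in place of $\phi$. We show that these are the gradients of the final cost.

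Let $y$ lie on the path \eqref{eq:path} of some agent, and let $k=k(j)$. We claim that
\begin{equation}\label{eq:alt}
\ip{u_k}y\ge-1\qquad\text{or}\qquad\ip{w_{j'}}y=\rho\ \text{ for some $j'\le j$ in stage $k$}.
\end{equation}
Suppose $j$ is not triggered. Since $u_k$ is orthogonal to all samples up to $q_{km}$, the first alternative holds at both ends of the path, and hence along it. Suppose $j$ is triggered, so that $j>km$. On the second segment $\ip{w_j}y=\rho$. On the first segment, $\ip{w_{j-1}}y=\rho$ if $j-1$ is triggered, and $\ip{u_k}y=\ip{u_k}{q_{j-1}}\ge-1$ otherwise. This proves \eqref{eq:alt}.

Let $z$ minimize $\phi_j(z)+\frac{L-\mu}2|z-y|^2$. Then $z-y$ lies in the span of the vectors chosen so far, and
\[
|z-y|\le\frac{\beta\sqrt m}{L-\mu}=\frac{16K^2\sqrt m}{\kappa-1}\le\rho .
\]
So \eqref{eq:alt} gives $\phi_j(z)\ge-\beta(2k+2)$. All later vectors are orthogonal to $z$, so the later affine functions are at most $-\beta(2k+2)$ at $z$. Thus $\phi(z)=\phi_j(z)$. Since $\phi\ge\phi_j$ everywhere, $z$ is also the minimizing point for $\phi$. The supplied gradients are therefore correct, and the constructed trajectory is the true one for the final costs and trackers.

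Moreover, $f(y)\ge\phi(z)\ge-2\beta K\ge f^*/2$. Hence $\Phi(y_i(t))\ge-f^*/2\ge\Phi(0)/2$ for $t\le Km\e/5$, and the case $t=0$ shows that $\Phi(0)>0$. By \eqref{eq:Km}, this gives the tracking term.

{\it Step 4: latency.} Let $\sigma>0$ and $n=\lfloor\sqrt{(\kappa-1)/12}\rfloor\ge4$. Use the trackers of Step 1 with all offsets zero. Each output then lies in the span of that agent's past samples. Split the agents into two groups, each of size at least $N/3$.

For new orthonormal vectors $u_1,\dots,u_n$, write $x_j=\ip{u_j}x$. For $1\le j<n$, call $\frac{L-\mu}4(x_j-x_{j+1})^2$ link $j$. The first group owns the odd links and the second owns the even links. Each agent's cost is $\frac\mu2|x|^2-x_1$ plus the links of its group. These costs satisfy Assumption~\ref{a:cost}.

Fix $u_1$. For $j=1,\dots,n-1$, construct the trajectory on $[(j-1)\sigma,j\sigma)$ in the following order.
\begin{enumerate}
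\item Run the group that does not own link $j$, using only its links of index less than $j$. By Assumption~\ref{a:net}, this needs only data of the other group that are already constructed.
\item Choose $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to all samples constructed so far.
\item Run the owner of link $j$, using its links of index at most $j$.
\end{enumerate}
The dimension suffices, since $5Nn\sigma/\e+n\le5N\T/\e$. Every omitted link involves only vectors chosen afterwards, so its gradient vanishes at the outputs concerned. The constructed trajectory is thus the true one, and all outputs satisfy $x_n=0$ for $t<(n-2)\sigma$.

At any point with $x_n=0$, the Cauchy--Schwarz inequality gives
\[
f(x)\ge-x_1+\frac{L-\mu}{12n}x_1^2\ge-\frac{3n}{L-\mu}\ge-\frac1{4\mu n}.
\]
On the other hand, $f(0)=0$, and the point $\frac1{\mu n}\sum_ju_j$ shows that $f^*\le-1/(2\mu n)$. So $\Phi(y_i(t))\ge\Phi(0)/2>0$ for $t<(n-2)\sigma$, and $(n-2)\sigma\ge\sigma\sqrt\kappa/C$.

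The bounds on $T^*$ follow by integration and from Theorem~\ref{thm:mem}.
\end{proof}

\begin{rem}
By \eqref{eq:ker}, the error of the hard trackers is at most $\e$ times a moving average of the reference speed. The lower bound therefore persists if the trackers are required to have gain $\e$ in every $L_p$ norm, $1\le p\le\infty$. These trackers are not claimed to be instances of the adaptive loop in Remark~\ref{r:tang}. A design that uses more about a plant than Assumption~\ref{a:track} may be faster.
\end{rem}

\section{Examples}\label{sec:ex}

The examples are analytical. The Van der Pol agents of \cite{tang} use gains $k_{1i}=k_{2i}=-4$ and $\e_0=0.2$. The first column of $P_i$ is $(9/4,1/4)^{\mathrm T}$, so Remark~\ref{r:tang} gives $\e=\sqrt{82}/20\approx0.45$ and $\Theta=\infty$, whatever the unknown parameters are. Theorem~\ref{thm:lti} and Corollary~\ref{c:tang} apply to them without retuning the trackers.

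For one agent, the generator of \cite{tang} with an adjustable gain is the gradient flow $\dot r=-kg$. The delay $y(t)=r(t-\e/2)$ satisfies Assumption~\ref{a:track}. With this tracker and $f=\frac L2|y|^2$, stability requires $k<\pi/(L\e)$. With a perfect tracker and $f=\frac\mu2|y|^2$, we then get $J/\Phi(a)=1/(2k\mu)>\e\kappa/(2\pi)$. Theorem~\ref{thm:lti} lowers the exponent of $\kappa$ from $1$ to $2/3$.

Finally, suppose that $y^*$ has been computed in advance from analytical gradients. The reference $r_i=y^*+\mathrm e^{-t/T}(a-y^*)$ has $\Phi(r)\le\mathrm e^{-t/T}\Phi(a)$ and $\|\dot r\|^2\le\Phi(a)/(\mu T)$. For $S^0=0$ and $T=\e\sqrt\kappa$, inequalities \eqref{eq:basic} and \eqref{eq:gain} give $J\le3\e\sqrt\kappa\,\Phi(a)$. Under the conditions of Theorem~\ref{thm:low} with $\sigma=0$ and $\Theta=\infty$, real-time gradients are therefore slower by a factor of at least $\kappa^{1/6}/C$.

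\section{Conclusions}\label{sec:con}

For deterministic generators, large condition numbers and high-dimensional outputs, the best time constant of distributed optimization with real-time gradients is \eqref{eq:T}. The characterization is tight up to universal constants when $\Theta\ge\T$, and up to a logarithm otherwise. The constants have not been optimized. The remaining logarithm, randomized generators and the optimal speed in a fixed low dimension are not settled here.

\begin{thebibliography}{99}
\bibitem{tdh} Y. Tang, Z. Deng, and Y. Hong, ``Optimal output consensus of high-order multiagent systems with embedded technique,'' \emph{IEEE Trans. Cybern.}, vol. 49, 2019.
\bibitem{tang} Y. Tang, ``Distributed optimization for a class of high-order nonlinear multi-agent systems with unknown dynamics,'' arXiv:1902.00862, 2019.
\bibitem{liu} T. Liu, Z. Qin, Y. Hong, and Z.-P. Jiang, ``Distributed optimization of nonlinear multiagent systems: A small-gain approach,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
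\bibitem{haus} A. Hauswirth, S. Bolognani, G. Hug, and F. D\"orfler, ``Timescale separation in autonomous optimization,'' arXiv:1905.06291, 2019.
\bibitem{ny} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nes} Y. Nesterov, \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{as} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{dgn} O. Devolder, F. Glineur, and Y. Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol. 146, 2014.
\bibitem{bpd} G. Bianchin, J. I. Poveda, and E. Dall'Anese, ``Online optimization of switched LTI systems using continuous-time and hybrid accelerated gradient flows,'' arXiv:2008.03903, 2020.
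\bibitem{se} C. Scherer and C. Ebenbauer, ``Convex synthesis of accelerated gradient algorithms,'' \emph{SIAM J. Control Optim.}, vol. 59, 2021.
\bibitem{dream} M. G\"urb\"uzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, ``DREAM: Delay-resistant acceleration with momentum,'' arXiv:2610.37444, 2026.
\bibitem{mj} M. Muehlebach and M. I. Jordan, ``A dynamical systems perspective on Nesterov acceleration,'' in \emph{Proc. ICML}, 2019.
\bibitem{zf} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{lrp} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{hat} T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, ``Passivity-based distributed optimization with communication delays using PI consensus algorithm,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
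\bibitem{guler} O. G\"uler, ``New proximal point algorithms for convex minimization,'' \emph{SIAM J. Optim.}, vol. 2, 1992.
\bibitem{cat} H. Lin, J. Mairal, and Z. Harchaoui, ``A universal catalyst for first-order optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{gn} C. Guzm\'an and A. Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol. 31, 2015.
\bibitem{mn} A. P. Morgan and K. S. Narendra, ``On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$,'' \emph{SIAM J. Control Optim.}, vol. 15, 1977.
\end{thebibliography}

\end{document}
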